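# Understanding Data-Architecture Alignment below Full Rank and Its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-architecture alignment condition asks that the labels lie in the column space of a network's Jacobian. It was introduced as a replacement for full row rank that may hold in under-parameterized models. We determine how much weaker than full row rank it is. At a random parameter, it is essentially no weaker. For a softplus layer on top of any non-constant analytic feature extractor, and for almost every set of inputs, a Jacobian without full row rank is almost surely not aligned with any given non-constant labeling. This includes labelings that the network can fit exactly, and it remains true at every step of stochastic gradient descent. At a well-chosen parameter, the condition is weaker by a factor of two. On every set of distinct inputs, a deep network can be aligned with all real labelings up to asymptotically two labels per hidden-to-hidden weight, and this is optimal. A topological argument gives the same constant for shallow tanh networks on almost every set of inputs. As an application, suitably chosen gates give the Exploration-Exploitation wrapper global convergence on generic features at about half the width that its safe-exploration condition needs. For the feature dimension of ResNet-18 and standard sample sizes, our width is within one unit of optimal.

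## 1 Introduction

Kawaguchi, Zhang and Deng (2022) proposed to explain the training of deep networks through one relation between data and model: the labels should lie in the column space of the Jacobian. They called it the *data-architecture alignment condition*. It places no requirement on rank, so it might hold with far fewer parameters than labels. Yet their mechanism for enforcing it, the *safe-exploration condition*, is again a full-rank condition. This suggests a question:

> In a neural network, how much weaker than full rank is the alignment condition?

Consider a model $f(\cdot,\theta):\mathbb R^{m_x}\to\mathbb R^k$ with $\theta\in\mathbb R^d$, and inputs $X=(x_1,\dots,x_n)$. Let $f_X(\theta)\in\mathbb R^{n\times k}$ be the matrix of outputs, and let
$$J(\theta)=\frac{\partial\operatorname{vec} f_X(\theta)}{\partial\theta}\in\mathbb R^{nk\times d}.$$
A label matrix $Y\in\mathbb R^{n\times k}$ has rows $y_1,\dots,y_n$. We allow arbitrary real entries, which covers the modified targets that Kawaguchi et al. use for cross-entropy losses.

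**Definition 1.** The *alignment set* of $Y$ is $\mathcal A(Y)=\{\theta:\operatorname{vec}Y\in\operatorname{Col}J(\theta)\}$.

In a linear model the column space is fixed. Labels in that space are aligned everywhere, and all others are aligned nowhere. With representation learning the column space moves. This makes it harder for $Y$ to be aligned at most parameters and easier for $Y$ to be aligned at some parameter. We measure both effects.

Earlier guarantees that every labeling is aligned come from full row rank. They are known for shallow networks (Bubeck et al., 2020; Zhang et al., 2021; Montanari and Zhong, 2022; Madden and Thrampoulidis, 2024) and deep networks (Bombari et al., 2022; Madden, 2024). No result of that kind can pass the barrier $nk\le d$. Beyond the barrier, Grohs and Trödler (2026) show that $2d+1$ generic samples give a tanh network full *column* rank at all regular parameters, which does not say which labels are aligned. We know of no previous classification of the aligned labels, and of no guarantee for all labels with $nk>d$. Our factor of two concerns exact real values and is different from Cover's (1965) factor of two for signs. The contributions are as follows.

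1. In Section 2, we characterize the labels whose alignment set has positive measure. Apart from samples whose outputs the network can move individually, all samples must have the same label.
2. Also in Section 2, we show that every alignment set is nonempty up to asymptotically two labels per weight, and that the constant two is optimal. For deep networks we count the weights between hidden layers, and the result holds for all distinct inputs.
3. In Section 3, we apply this to the Exploration-Exploitation (EE) wrapper of Kawaguchi et al.

## 2 Understanding Alignment via Typical and Chosen Parameters

Subsection 2.1 gives an overview, Subsections 2.2 and 2.3 give examples and implications, and Subsection 2.4 contains the formal statements. All proofs are in Appendix A. "Almost every" and "null" refer to Lebesgue measure.

### 2.1 Overview

There are two immediate reasons for labels to be aligned. Labels with equal rows are aligned because of the output bias. Labels are also aligned when they are supported on samples of the following kind.

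**Definition 2.** Sample $i$ is *free* if, for almost every $\theta$, every label matrix supported on row $i$ is aligned at $\theta$.

Freeness does not depend on the labels. At most $d/k$ samples are free, and all samples are free exactly when $J$ has full row rank almost everywhere.

**Theorem 1 (Informal Version).** *For deep softplus networks on distinct inputs:*

1. *Only combinations of the two kinds of labels above are aligned with positive probability at a random parameter, or along randomly initialized training.*
2. *Every labeling is aligned somewhere, up to about two labels per hidden-to-hidden weight. Beyond two labels per parameter, almost every labeling is aligned nowhere.*

### 2.2 Illustrative Examples

**Two parameters, three labels.** For the Whitney umbrella $F(a,b)=(a,ab,b^2)$, we have
$$DF(a,b)v=(v_1,\ bv_1+av_2,\ 2bv_2).$$
At $(a,b)=(0,0)$ and $v=(0,1)$, this expression vanishes and its derivative in $(v_1,a,b)$ is invertible. So it covers a neighborhood of zero, and rescaling $v$ covers $\mathbb R^3$. We will construct such a singular point inside a deep network.

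**Five parameters, six labels.** Take $f(x)=a\tanh(w\cdot x+b)+c$ on six points of the plane, with $a=1$, $b=0$ and $\|w\|=1$. Replacing $w$ by $-w$ negates exactly one column of $J$. Hence $\det[J\mid Y]$ vanishes somewhere on the circle. For generic inputs $J$ has rank five on the whole circle, so $Y$ is aligned at that point. Characteristic classes extend this sign change to many units.

### 2.3 Implications

Suppose that $nk>d$, that the inputs have a density, and that a teacher with the same softplus architecture produces non-constant labels. The teacher's parameter belongs to $\mathcal A(Y)$, since the output is linear in the last layer. Nevertheless $\mathcal A(Y)$ is null, and randomly initialized training almost surely never visits it. Thus, in this setting, convergence guarantees that assume exact alignment at the iterates cover no more than the full-rank case. Training may still succeed, because the iterates can converge to $\mathcal A(Y)$ without entering it.

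In the other direction, Theorem 3 below finds a single parameter $\theta^*$ that every alignment set approaches. An arbitrarily small, label-dependent change of the Jacobian is therefore enough to gain the factor of two.

These statements concern exact arithmetic. They do not address alignment up to a numerical tolerance, which is what a floating-point experiment measures.

### 2.4 Details and Formalization of Theorem 1

#### 2.4.1 Alignment at Almost Every Parameter

Consider models of the form
$$f(x_i,\theta)=c+\sum_{j=1}^m A_j\,\sigma\big(w_j\cdot z_i(u)\big),\qquad \theta=(u,W,A,c),\tag{1}$$
where $A_j,c\in\mathbb R^k$ and $W=(w_1,\dots,w_m)$. Each feature vector $z_i(u)\in\mathbb R^p$ is real analytic in $u$ and has last coordinate $1$. The features may use convolutions, skip connections and batch normalization over the training set.

**Assumption 1.** No nontrivial integer combination $\sum_i\kappa_iz_i(u)$ vanishes identically in $u$.

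**Theorem 2.** *Let Assumption 1 hold. Let $\sigma$ be softplus, $\sigma(t)=\ln(1+e^{\varsigma t})/\varsigma$, with any $k$. Alternatively, let $\sigma$ be the sigmoid or tanh, with $k=1$. If all non-free samples have the same label $y_i$, then $\mathcal A(Y)$ has full measure. Otherwise $\mathcal A(Y)$ is null.*

**Corollary 1.** *Let $\sigma$ and $k$ be as in Theorem 2.*

1. *Assumption 1 holds for every fully connected $\sigma$-network with at least two hidden layers, on all distinct inputs.*
2. *Let $z_i(u)=z(x_i,u)$, where $z$ is jointly analytic and not constant in $x$. For almost every $X$, either $J$ has full row rank almost everywhere, or $\mathcal A(Y)$ is null for every $Y$ whose rows are not all equal.*

Assumption 1 cannot be dropped; see Appendix B.

Kawaguchi et al. monitor training by the count $Q_T=\#\{0\le t\le T:\theta^t\notin\mathcal A(Y)\}$. Consider updates
$$\theta^{t+1}=\theta^t-\alpha\sum_{s\le t}\gamma_{ts}\nabla\mathcal L_{B_s}(\theta^s),$$
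with fixed numbers $\gamma_{ts}$ and finitely many analytic mini-batch losses $\mathcal L_B$. This includes momentum, weight decay and learning rate schedules.

**Corollary 2.** *In the setting of Theorem 2, let $\theta^0$ have a density and be independent of the batches. For all but countably many $\alpha$, the following holds almost surely. If the non-free samples share one label, then $Q_T=0$ for all $T$. Otherwise $Q_T=T+1$ for all $T$.*

#### 2.4.2 Alignment at Some Parameter

We begin with the obstruction.

**Proposition 1.** *If $f_X$ is $C^2$ and $nk>2d$, then $\mathcal A(Y)$ is empty for almost every $Y$.*

Call $t\mapsto a\sigma(\lambda t+b)+c$ a *rescaling* of $\sigma$.

**Assumption 2.** The activation $\sigma$ is $C^2$, and some sequence of its rescalings converges to $e^t$ in $C^2$ on compact sets.

For softplus with $\varsigma=1$, the sigmoid and SiLU, take $\sigma(t-s)/\sigma(-s)$ with $s\to\infty$. Other values of $\varsigma$, and tanh, follow by rescaling. For GELU take $\sigma(t/s-s)/\sigma(-s)$, using $(\sigma,\sigma',\sigma'')(x)\sim(-1,x,-x^2)\,e^{-x^2/2}/\sqrt{2\pi}$ as $x\to-\infty$.

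**Theorem 3.** *Let Assumption 2 hold. Consider a fully connected network with biases, an affine output layer, and $L\ge2$ hidden layers of widths $m_1,\dots,m_L\ge3k+2$. Let the inputs be distinct, and suppose that*
$$nk\le\sum_{l=2}^L(2m_l-5k-2)(m_{l-1}-k-4).\tag{2}$$
*Then $\mathcal A(Y)\ne\emptyset$ for every $Y\in\mathbb R^{n\times k}$. Moreover, one parameter $\theta^*$ lies in the closure of $\mathcal A(Y)$ for every $Y$.*

**Corollary 3.** *For such a network, let $n^*$ be the largest $n$ for which every labeling of every set of $n$ distinct inputs is aligned somewhere. Uniformly in depth and input dimension,*
$$kn^*=\Big(2+O\big(k/\min_l m_l\big)\Big)\sum_{l=2}^Lm_lm_{l-1}.$$

For example, take $m_x=k=1$ and three hidden layers of width 300. Then $d=181{,}501$, while $349{,}870\le n^*\le363{,}002$.

On collinear inputs, the first layer has only $2m_1$ effective parameters, which is why its weights are absent from (2). In a shallow network on generic inputs, these weights also count twice.

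**Theorem 4.** *Consider one hidden layer of $m\ge k$ tanh or sigmoid units, so that $d=m(m_x+k+1)+k$. Suppose that*
$$n\le1+\lfloor m/k\rfloor(2m_x+1).$$
*Then, for almost every $X$, we have $\mathcal A(Y)\neq\emptyset$ for every $Y$.*

For $k=1$ this bound equals $2d-3m-1$, against the upper bound $2d$.

## 3 Application to the Design of the Exploration-Exploitation Wrapper

### 3.1 Additional Notations

In its exploitation phase, the EE wrapper freezes features $z_i=(\bar z_i,1)\in\mathbb R^p$. For each output coordinate it also freezes gate vectors $q=(q_1,\dots,q_m)$ and last-layer weights, which we take to be nonzero. Our $p$ and $m$ are the widths $m_{H-1}$ and $m_H$ of Kawaguchi et al.

Let $Z$ have rows $z_i$, and let $\tilde\sigma$ be the sigmoid. Each output coordinate is then linear in the remaining trainable weights, and it ranges over the column space of
$$\phi(q)=\big[\operatorname{diag}(\tilde\sigma(Zq_1))Z\ \ \cdots\ \ \operatorname{diag}(\tilde\sigma(Zq_m))Z\big]\in\mathbb R^{n\times mp}.$$
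The safe-exploration condition asks for $\operatorname{rank}\phi(q)=n$, so it needs $mp\ge n$.

### 3.2 Convergence at Half the Width

**Theorem 5.** *Let $m,p\ge2$. If*
$$n\le p+(m-1)\,2^{\lceil\log_2p\rceil},$$
*then for almost every $(\bar z_1,\dots,\bar z_n)$, every $y\in\mathbb R^n$ lies in $\operatorname{Col}\phi(q)$ for some $q$. If $n>2mp$, then for any features, almost no $y$ does.*

Choose gates by Theorem 5 for each column of the target matrix, using $\pm1$ targets for the cross-entropy loss. The squared or cross-entropy objective $\hat{\mathcal L}$ of the exploitation phase is then convex with infimum zero. If $\hat L$ is a Lipschitz constant of its gradient, gradient descent with step $1/\hat L$ satisfies the standard bound
$$\hat{\mathcal L}(v^t)\le\hat{\mathcal L}(v)+\frac{\hat L\|v-v^0\|^2}{2t}\quad\text{for every }v.$$
So the loss tends to zero.

The gain is largest when $p-1$ is a power of two. This is the case for ResNet-18, where $p=513$. The table gives the resulting widths $m$.

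| $n$ | Necessary for safe exploration | Sufficient by Theorem 5 | Necessary for all real labels |
|---|---|---|---|
| 50,000 (CIFAR) | 98 | 50 | 49 |
| 60,000 (MNIST) | 117 | 60 | 59 |
| 73,257 (SVHN) | 143 | 73 | 72 |

Theorem 5 is an existence result for generic features, such as features after an arbitrarily small random perturbation. The gates depend on the labels, and the wrapper's random perturbation must be omitted once they are chosen.

Since the derivative of softplus is a sigmoid, $\phi(q)$ is also a block of the Jacobian of a shallow softplus network. Thus, for $k=1$, these networks also attain the constant two when $m_x$ is a power of two.

## 4 Conclusion

Exact alignment gives essentially nothing beyond full rank at random parameters, and gives a factor of two at chosen ones. Several cases remain open: Theorem 2 for tanh with several outputs, the first-layer weights of deep networks on generic inputs, and shallow softplus networks in general dimension. Our constructions give no useful bound on the size of the weights, and we do not know whether the gates of Theorem 5 can be found efficiently.

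## References

- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Blagojević, P., Lück, W., and Ziegler, G. (2016). On highly regular embeddings. *Trans. AMS* 368.
- Bombari, S., Amani, M., and Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*.
- Bubeck, S., Eldan, R., Lee, Y. T., and Mikulincer, D. (2020). Network size and weights size for memorization with two-layers neural networks. *NeurIPS*.
- Chu, B., and Weinkove, B. (2026). The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
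- Crăciun, A., and Ghoshdastidar, D. (2025). Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466.
- Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Grohs, P., and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Kawaguchi, K., Zhang, L., and Deng, Z. (2022). Understanding dynamics of nonlinear representation learning and its application. *Neural Computation* 34, 991–1018.
- Kidger, P., and Lyons, T. (2020). Universal approximation with deep narrow networks. *COLT*.
- Madden, L. (2024). Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738.
- Madden, L., and Thrampoulidis, C. (2024). Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.
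- Milnor, J., and Stasheff, J. (1974). *Characteristic Classes*. Princeton University Press.
- Mityagin, B. (2015). The zero set of a real analytic function. arXiv:1512.07276.
- Montanari, A., and Zhong, Y. (2022). The interpolation phase transition in neural networks. *Ann. Statist.* 50.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Whitney, H. (1944). The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Ann. of Math.* 45.
- Yun, C., Sra, S., and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers. *NeurIPS*.
- Zhang, J., Zhang, Y., Hong, M., Sun, R., and Luo, Z.-Q. (2021). When expressivity meets trainability: fewer than $n$ neurons can work. *NeurIPS*.

# Supplementary Material

## A Proofs

A nonzero real analytic function on a Euclidean space vanishes only on a null set (Mityagin, 2015). Hence an analytic matrix has its maximal rank, called its *generic rank*, almost everywhere. Comparing the generic ranks of $J$ and $[J\mid Y]$ shows that, for analytic models, $\mathcal A(Y)$ is either null or of full measure.

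We omit $\operatorname{vec}$, and write $e_i\otimes b$ for the label matrix whose only nonzero row is $b$, in position $i$.

### A.1 Proof of Theorem 2

The idea is that the values and slopes of the last hidden layer behave as independent variables. We can then differentiate the alignment equation with respect to a single sample. The key lemma is a transcendence statement of the type studied by Ax (1971), and we give an elementary proof.

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^p$ be linearly independent over $\mathbb Q$, with last coordinates $1$. Put*
$$E_{ij}=e^{w_j\cdot z_i},\qquad g_{ij}=\frac{E_{ij}}{1+E_{ij}},\qquad h_{ij}=\ln(1+E_{ij}).$$
*As functions of $W$, the entries of $W$, $g$ and $h$ are algebraically independent over $\mathbb R$.*

*Proof.* We use the classical fact that exponentials of distinct linear forms are linearly independent over the polynomials.

Suppose $Q(W,g,h)\equiv0$ for a polynomial $Q$. Treat the $E_{ij}$ as independent variables near zero, and expand
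$$Q\big(W,E/(1+E),\ln(1+E)\big)=\sum_\beta P_\beta(W)E^\beta,$$
where $\deg P_\beta\le\deg Q$. Suppose some $P_\beta\ne0$, and let $N$ be the least such $|\beta|$. The linear forms $\sum_{ij}\beta_{ij}\,w_j\cdot z_i$ are distinct for distinct $\beta$. So we can fix $W$ with
$$\sum_{|\beta|=N}P_\beta(W)E(W)^\beta\ne0.$$

Let $W_s$ be obtained by subtracting $s$ from the last coordinate of every $w_j$. Then $E(W_s)=e^{-s}E(W)$, and as $s\to\infty$,
$$0=e^{-Ns}\pi(s)+O\big(s^{\deg Q}e^{-(N+1)s}\big),\qquad \pi(s)=\sum_{|\beta|=N}P_\beta(W_s)E(W)^\beta .$$
The polynomial $\pi$ therefore tends to zero, although $\pi(0)\ne0$. This is impossible, so every $P_\beta$ vanishes.

Thus $Q(W,1-e^{-h},h)\equiv0$ with $W$ and $h$ as independent variables. The classical fact now gives $Q=0$. ∎

*Proof of Theorem 2.* By a linear change of parameters, we may take $\sigma$ to be softplus with $\varsigma=1$, or the sigmoid.

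Let $\mathcal V$ be the linear space of labels that are aligned almost everywhere. It contains the matrices with equal rows and those supported on free samples. This proves the first assertion.

For invertible $G$, replacing $(A,c)$ by $(GA,Gc)$ replaces $f_X$ by $f_XG^\top$. So $\mathcal V$ is invariant under $Y\mapsto YG^\top$, and consequently
$$e_i\otimes b\in\mathcal V\text{ for some }b\ne0\quad\Longrightarrow\quad i\text{ is free}.\tag{3}$$
For the second assertion, suppose that $Y\in\mathcal V$, that samples $1$ and $2$ are not free, and that $b=y_1-y_2\ne0$. We derive a contradiction.

*Passing to independent variables.* By Assumption 1 and Fubini's theorem, we can fix $u$ with two properties. First, the $z_i=z_i(u)$ are linearly independent over $\mathbb Q$. Second, the matrices
$$J,\qquad [J\mid Y],\qquad [J\mid e_1\otimes b],\qquad [J\mid e_i\otimes I_k]\quad(i=1,2)$$
keep their generic ranks when $u$ is fixed. For softplus, row $i$ of the label matrix $J\dot\theta$ is
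$$\dot c+\sum_j\big(h_{ij}\dot A_j+g_{ij}\rho_{ij}A_j\big),\qquad \rho_{ij}=\dot w_j\cdot z_i+w_j\cdot Dz_i(u)\dot u.\tag{4}$$
For the sigmoid, replace $(h_{ij},g_{ij})$ in (4) by $(g_{ij},\,g_{ij}(1-g_{ij}))$.

By Lemma 1, the generic ranks above equal the ranks over the field $\mathbb K=\mathbb R(A,W,g,h)$ of rational functions in independent variables. In particular, $J\dot\theta=Y$ for some $\dot\theta\in\mathbb K^d$.

*Softplus with $m\ge k$.* Define
$$F_i=\{v\in\mathbb K^k:e_i\otimes v\in\operatorname{Col}_{\mathbb K}J\}.$$
Then $F_1$ and $F_2$ are proper subspaces of $\mathbb K^k$. Since $Y$ is constant, every partial derivative $\partial$ of $\mathbb K$ satisfies
$$(\partial J)\dot\theta=-J\,\partial\dot\theta\in\operatorname{Col}_{\mathbb K}J.$$
Taking $\partial/\partial h_{ij}$ and $\partial/\partial g_{ij}$ in (4) gives
$$\dot A_j\in F_i\quad\text{and}\quad\rho_{ij}A_j\in F_i\qquad\text{for all }i,j.$$

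A permutation of the hidden units induces an automorphism of $\mathbb K$ that permutes the columns of $J$. So if $F_i$ contains one $A_j$, it contains all of them, and they span $\mathbb K^k$. Therefore $\rho_{1j}=\rho_{2j}=0$ for all $j$. Equation (4) now yields
$$b=\sum_j(h_{1j}-h_{2j})\dot A_j\in F_1.$$
Thus $e_1\otimes b\in\mathcal V$, which contradicts (3).

*Softplus with $m<k$.* The vectors $b,A_1,\dots,A_m$ are independent over $\mathbb R(A)$. Choose $\eta\in\mathbb R(A)^k$ with $\eta\cdot A_j=0$ for all $j$ and $\eta\cdot b\neq0$. By (4), the non-constant vector $Y\eta$ lies in the column space of $[\mathbf 1\mid h]$.

The entries of $h$ are independent variables over $\mathbb R(A)$, so this is impossible if $n\ge m+2$. If $n\le m+1$, then $[\mathbf 1\mid h]$ has rank $n$ and every sample is free, again a contradiction.

*Sigmoid with $k=1$.* Let $i\in\{1,2\}$. Since $e_i\notin\operatorname{Col}_{\mathbb K}J$ and $Y\in\operatorname{Col}_{\mathbb K}J$, row $i$ of $[J\mid Y]$ lies in the span of the other rows. Row $i$ is a polynomial in $g_{i1},\dots,g_{im}$, and these variables do not occur in the other rows. So each coefficient of this polynomial lies in that span.

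The constant coefficient has entry $1$ in the column of $c$, entry $y_i$ in the last column, and zeros elsewhere. Pairing it with the kernel vector $(\dot\theta,-1)$ gives $y_i=\dot c$. Hence $y_1=y_2$, a contradiction. ∎

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* (1) Some linear functional separates the inputs, and $\sigma$ is injective. So there are distinct numbers $t_i$ such that a coordinate of $z_i(u)$ can be made equal to $\sigma(wt_i+b)$, with $w$ and $b$ arbitrary.

If $\sum_i\kappa_iz_i\equiv0$, then $\sum_i\kappa_i=0$ and $\sum_i\kappa_i\sigma(wt_i+b)\equiv0$. Since $\sigma$ satisfies Assumption 2, we get $\sum_i\kappa_ie^{wt_i}\equiv0$. Hence $\kappa=0$.

(2) For a nonzero integer vector $\kappa$, the analytic function $\sum_i\kappa_iz(x_i,u)$ of $(X,u)$ is nonzero, as one sees by varying an $x_i$ with $\kappa_i\ne0$. So Assumption 1 holds for almost every $X$.

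For almost every $X$, the generic ranks in $\theta$ of $J$ and $[J\mid e_i\otimes I_k]$ equal their generic ranks in $(X,\theta)$. By symmetry, the latter do not depend on $i$. Thus either all samples are free or none is, and Theorem 2 applies. ∎

*Proof of Corollary 2.* We use non-singularity of the training map, as in Crăciun and Ghoshdastidar (2025). Fix $t$ and the batches up to time $t$. The determinant $\det(\partial\theta^t/\partial\theta^0)$ is analytic in $(\alpha,\theta^0)$ and equals $1$ at $\alpha=0$. Its value at $\theta^0=0$ therefore vanishes for only countably many $\alpha$. Exclude these values for all $t$ and all batch sequences of that length.

For any remaining $\alpha$, the map $\theta^0\mapsto\theta^t$ is a local diffeomorphism off a null set. It therefore pulls null sets back to null sets. Apply this to whichever of $\mathcal A(Y)$ and its complement is null by Theorem 2. ∎

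### A.3 Proof of Proposition 1

The labels that are aligned somewhere form the image of the $C^1$ map $(\theta,v)\mapsto J(\theta)v$ from $\mathbb R^{2d}$ to $\mathbb R^{nk}$. This image is null if $2d<nk$. ∎

### A.4 Proofs of Theorem 3 and Corollary 3

A *regular zero* of a $C^1$ map is a zero at which its derivative is onto. For a $C^2$ map $F$ between Euclidean spaces, put $TF(\theta,v)=DF(\theta)v$. We call a regular zero of $TF$ a *pinch* of $F$, after the singular points studied by Whitney (1944).

We construct a pinch for one layer of exponential units, then for a deep network of exponential and identity units, and finally transfer it to $\sigma$. Passing from a regular zero to surjectivity by scaling follows Zhang et al. (2021) and Madden and Thrampoulidis (2024), who apply it to the network itself rather than to $TF$. All convergence below is on compact sets.

**Lemma 2.**

1. *If $(\theta^*,v^*)$ is a pinch of $F$, then $TF$ maps $U\times\mathbb R^d$ onto the target space for every neighborhood $U$ of $\theta^*$.*
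2. *If $F_s\to F$ in $C^2$, then each pinch of $F$ is a limit of pinches of $F_s$.*
3. *If $F\circ\iota$ has a pinch for an affine map $\iota$, then so does $F$. Invertible linear maps of the target preserve pinches.*
4. *Let $F(\theta_1,\theta_2)=(F_1(\theta_1),F_2(\theta_1,\theta_2))$. If $F_1$ has a pinch $(\theta_1^*,v_1^*)$ and $F_2(\theta_1^*,\cdot)$ has a pinch, then $F$ has a pinch.*

*Proof.* For (1), the image contains a neighborhood of zero and is closed under scaling. Part (2) holds because regular zeros persist under $C^1$-small perturbations, by the inverse function theorem. Part (3) follows from the chain rule.

For (4), consider
$$G_\epsilon=\big(DF_1(\theta_1)v_1,\ \ \epsilon D_1F_2(\theta_1,\theta_2)v_1+D_2F_2(\theta_1,\theta_2)v_2\big).$$
The two pinches give a zero of $G_0$. The derivative there is block triangular with surjective diagonal blocks, so the zero is regular. Hence $G_\epsilon$ has a regular zero for small $\epsilon\ne0$. This map is $TF$, with $v_1$ multiplied by $\epsilon$ and the first output block divided by $\epsilon$. ∎

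Call a sequence $z_1,\dots,z_N\in\mathbb R^p$ *positive* if $\det[z_{i_1},\dots,z_{i_p}]>0$ whenever $i_1<\dots<i_p$.

The next lemma produces the factor of two. Each unit dominates on one block of samples, which is controlled by its tangent vector. It also balances the preceding unit on a second block, which is controlled by its weights. Dominance regions are used in a related way by Draisma (2008) to bound dimensions of secant varieties.

**Lemma 3.** *Let $p\ge2$ be even, $\mu\ge2$, and $N=(2\mu-1)(p-1)$. If $z_1,\dots,z_N\in\mathbb R^p$ is positive, then*
$$F(w_1,\dots,w_\mu)=\Big(\sum_{j=1}^\mu e^{w_j\cdot z_i}\Big)_{i\le N}$$
*has a pinch.*

*Proof.* Split the indices into consecutive blocks of size $p-1$, in the order
$$B_1,\ C_2,\ B_2,\ \dots,\ C_\mu,\ B_\mu .$$
By positivity, the vectors in each block are linearly independent. For a block $I$, define $r_I\in\mathbb R^p$ by $r_I\cdot z=\det[(z_i)_{i\in I},z]$. Since $p-1$ is odd, $r_I\cdot z_i$ is negative for $i$ before $I$, zero for $i\in I$, and positive for $i$ after $I$.

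Introduce a variable $\xi_i$ for each $i\in C_2\cup\dots\cup C_\mu$. Choose $\delta_j(\xi)\in\mathbb R^p$, linear in $\xi$, with $\delta_j(\xi)\cdot z_i=\xi_i$ for $i\in C_j$. For $R>0$, set
$$w_1=0,\qquad w_j=w_{j-1}+R\,r_{C_j}+\delta_j(\xi)\quad(j\ge2).$$
Put $C_1=\emptyset$. For $i\in C_j\cup B_j$, divide coordinate $i$ of $TF$ by $e^{w_j\cdot z_i}$ to obtain
$$G^R_i(\xi,v)=\sum_{j'}e^{(w_{j'}-w_j)\cdot z_i}\,v_{j'}\cdot z_i .$$

Let $R\to\infty$. If $j'>j$, then $i$ precedes $C_{j+1},\dots,C_{j'}$, so the exponent tends to $-\infty$. If $j'<j$, then $i$ lies in or after each of $C_{j'+1},\dots,C_j$. The exponent again tends to $-\infty$, except when $i\in C_j$ and $j'=j-1$, where it equals $-\xi_i$. Hence $G^R\to G$ in $C^1$, with
$$G_i=\begin{cases}v_j\cdot z_i,& i\in B_j,\\ v_j\cdot z_i+e^{-\xi_i}\,v_{j-1}\cdot z_i,& i\in C_j.\end{cases}$$

Take $v_j=r_{B_j}$, so that $G$ vanishes on every $B_j$. For $i\in C_j$ we have $v_j\cdot z_i<0<v_{j-1}\cdot z_i$. So there is a value of $\xi_i$ with $G_i=0$.

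This zero is regular. Varying $v$ changes the coordinates in the blocks $B_j$ arbitrarily. Each $\xi_i$ changes only $G_i$, and does so with nonzero derivative.

Thus $G^R$ has a regular zero for large $R$. Multiplying coordinates by smooth positive functions preserves regular zeros, so $(\xi,v)\mapsto TF(w(\xi),v)$ has one. By the chain rule, so does $TF$. ∎

To combine layers, we give each layer its own group of samples and pass the input and partial outputs forward through a few reserved units. This arrangement is familiar from Yun et al. (2019) and Kidger and Lyons (2020).

*Proof of Theorem 3.* Put $\bar m_l=m_l-k-2$. For $l\ge2$, put
$$\mu_l=\lfloor\bar m_l/k\rfloor,\qquad p_l=2\lfloor\bar m_{l-1}/2\rfloor,\qquad n_l=(2\mu_l-1)(p_l-1).$$
Then $\mu_l,p_l\ge2$, and $kn_l$ is at least the $l$-th summand of (2). The conclusion for a dataset implies the conclusion for its subsets. So, after adding inputs, we may assume $n=\sum_l n_l$.

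Choose a linear functional $t(x)$ that separates the inputs, and order them so that $t_i=t(x_i)$ increases. Split the indices into consecutive groups $I_2,\dots,I_L$ of sizes $n_2,\dots,n_L$. Choose $\tau_1<\dots<\tau_L$ with $\tau_{l-1}<t_i<\tau_l$ for $i\in I_l$.

*Step 1: an exponential circuit.* For each $l\ge2$, choose vectors $a^{(l)}_j\in\mathbb R^k$, $j\le\bar m_l$. Each standard basis vector occurs $\mu_l$ times among them, and the remaining vectors are zero.

Start with $h^{(1)}_j(t)=e^{jt}$ for $j\le\bar m_1$, and $g^{(0)}=g^{(1)}=0$. For $l\ge2$, let $z^{(l)}(t)$ consist of the first $p_l$ coordinates of $h^{(l-1)}(t)$, and define
$$h_j^{(l)}(t)=\exp\Big(w^{(l)}_j\cdot z^{(l)}(t)+K_l(t-\tau_{l-1})+j\,e^{N_l(t-\tau_l)}\Big),\qquad j\le\bar m_l,$$
$$g^{(l)}(t)=g^{(l-1)}(t)+\sum_ja_j^{(l)}h_j^{(l)}(t).$$
The vectors $w_j^{(l)}$ are variables. We choose the constants $K_l,N_l$ by induction so that the following holds:

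> $(\mathrm P_l)$ The map $(w^{(2)},\dots,w^{(l)})\mapsto\big(g^{(l)}(t_i)\big)_{t_i<\tau_l}$ has a pinch. If $l<L$, then at the weights of this pinch the sequence $\big(z^{(l+1)}(t_i)\big)_{i\in I_{l+1}}$ is positive.

For $l=1$, the map has no coordinates, and positivity follows from the Vandermonde determinant.

*Step 2: adding a layer.* Assume $(\mathrm P_{l-1})$, and put
$$S(t)=\sum_ja_j^{(l)}\exp\big(w_j^{(l)}\cdot z^{(l)}(t)\big).$$
Fix the earlier weights at their pinch. Then $w^{(l)}\mapsto(S(t_i))_{i\in I_l}$ consists of $k$ copies of the map in Lemma 3, in disjoint sets of variables. So it has a pinch. By Lemma 2(4), the map
$$\Gamma=\Big(\big(g^{(l-1)}(t_i)\big)_{t_i<\tau_{l-1}},\ \big(S(t_i)\big)_{i\in I_l}\Big)$$
has a pinch as a function of all the weights up to layer $l$.

Now consider
$$\Gamma_K=\Big(g^{(l-1)}(t_i)+e^{K(t_i-\tau_{l-1})}S(t_i)\Big)_{t_i<\tau_l}.$$
Divide its coordinates in $I_l$ by $e^{K(t_i-\tau_{l-1})}$. The result tends to $\Gamma$ in $C^2$ as $K\to\infty$. By Lemma 2(2) and (3), we can fix $K_l$ such that $\Gamma_{K_l}$ has a pinch.

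Next let $N_l\to\infty$. For $t_i<\tau_l$ we have $e^{N_l(t_i-\tau_l)}\to0$, so the map in $(\mathrm P_l)$ tends to $\Gamma_{K_l}$ in $C^2$. It therefore has pinches that stay bounded as $N_l\to\infty$.

If $l<L$, then at these pinches, for $i\in I_{l+1}$,
$$h_j^{(l)}(t_i)=\exp\big(j\varphi_i+O(1)\big),\qquad\varphi_i=e^{N_l(t_i-\tau_l)}.$$
The gaps between consecutive $\varphi_i$ tend to infinity. By the rearrangement inequality, the diagonal term dominates each ordered $p_{l+1}\times p_{l+1}$ determinant of the vectors $z^{(l+1)}(t_i)$. All these determinants are thus positive for large $N_l$. This proves $(\mathrm P_l)$.

*Step 3: a layered network.* Give hidden layer $l$ the following $m_l$ units:

- $\bar m_l$ exponential units that compute $h^{(l)}(t)$;
- one exponential unit that computes $e^{N_{l+1}(t-\tau_{l+1})}$, unused when $l=L$;
- one identity unit that holds $t$;
- $k$ identity units that hold $g^{(l-1)}(t)$.

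Every pre-activation is an affine function of the preceding layer, or of $x$ when $l=1$. The output $g^{(L)}$ is an affine function of layer $L$. So the circuit is obtained from a fully connected network with these activations by fixing all parameters except the $w_j^{(l)}$. By $(\mathrm P_L)$ and Lemma 2(3), that network's map $\hat F$ from parameters to outputs has a pinch.

*Step 4: returning to $\sigma$.* Replace each exponential by the rescalings in Assumption 2. Replace each identity by
$$t\mapsto \frac{s\,\big(\sigma(b+t/s)-\sigma(b)\big)}{\sigma'(b)},$$
where $\sigma'(b)\ne0$. These functions tend to the identity in $C^2$ as $s\to\infty$.

The resulting maps $\hat F_s$ tend to $\hat F$ in $C^2$, so one of them has a pinch. Absorbing the rescalings into the adjacent weights and biases writes $\hat F_s=f_X\circ\iota_s$ with $\iota_s$ affine. Hence $f_X$ has a pinch $(\theta^*,v^*)$, and Lemma 2(1) completes the proof. ∎

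*Proof of Corollary 3.* Theorem 3 gives the lower bound. For collinear inputs, $f_X$ factors through a linear map to a space of dimension
$$d'=2m_1+\sum_{l=2}^Lm_l(m_{l-1}+1)+k(m_L+1).$$
Proposition 1 then gives $kn^*\le2d'$. ∎

### A.5 Proofs of Theorems 4 and 5

We let unit $j$ have weight vector $j\nu_j$, where $\nu_j$ ranges over a unit sphere. The distinct norms keep the units linearly independent. The column spaces then form a vector bundle over a product of projective spaces, and its topology forces it to meet every label vector.

The first lemma uses the pole argument from identifiability theory (Fefferman, 1994; Grohs and Trödler, 2026).

**Lemma 4.** *Let $\nu_1,\dots,\nu_m\in\mathbb R^D$ be unit vectors, and let $\ell_0,\ell_j,\tilde\ell_j$ be real affine functions. If*
$$\ell_0(x)+\sum_{j=1}^m\Big(\tanh(j\nu_j\cdot x)\,\ell_j(x)+\operatorname{sech}^2(j\nu_j\cdot x)\,\tilde\ell_j(x)\Big)\equiv0,$$
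*then all of these affine functions vanish.*

*Proof.* Suppose not, and let $j\ge1$ be largest with $(\ell_j,\tilde\ell_j)\ne0$. Substitute $x=x_0+\zeta\nu_j$ with $x_0\perp\nu_j$ real, and continue meromorphically in $\zeta$.

At $\zeta_0=\pi\sqrt{-1}/(2j)$, the terms of smaller index are holomorphic, because their arguments have imaginary part less than $\pi/2$ in absolute value. At the same point, $\operatorname{sech}^2(j\zeta)$ has a double pole and $\tanh(j\zeta)$ has a simple pole.

The double pole gives $\tilde\ell_j(x_0+\zeta_0\nu_j)=0$ for all $x_0\perp\nu_j$. Taking real and imaginary parts shows that $\tilde\ell_j=0$. The simple pole then gives $\ell_j=0$ in the same way, a contradiction. ∎

The second lemma combines a finite-witness argument (Sontag, 2002; Amir et al., 2023) with dual Stiefel–Whitney classes. These classes are the classical obstruction to immersing projective spaces, and Blagojević et al. (2016) apply them to regular and skew embeddings. Chu and Weinkove (2026) relate such immersions to a different problem, the minimal width of networks.

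We use three facts from Milnor and Stasheff (1974, §4):

- The total Stiefel–Whitney class $w$ is multiplicative under direct sums.
- The tautological line bundle on $\mathbb{RP}^r$ has total class $1+a$, where $H^*(\mathbb{RP}^r;\mathbb F_2)=\mathbb F_2[a]/(a^{r+1})$.
- A bundle with a nowhere-zero section has vanishing top class.

**Lemma 5.** *Let $\psi:\mathbb R^D\times(S^r)^m\to\mathbb R^M$ be analytic. Assume that:*

1. *For every $\nu$, the coordinates of $\psi(\cdot,\nu)$ are linearly independent functions.*
2. *There are disjoint sets $P_1,\dots,P_m$, each of $s$ coordinates, such that $\nu_j\mapsto-\nu_j$ negates the coordinates in $P_j$ and fixes all others.*
3. *The number $\binom{s+r-1}{r}$ is odd.*

*Let $\Psi(\nu)$ be the matrix with rows $\psi(x_i,\nu)$. If $n\le M+mr$, then for almost every $(x_1,\dots,x_n)$, every $y\in\mathbb R^n$ lies in $\operatorname{Col}\Psi(\nu)$ for some $\nu$.*

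*Proof.* By Fubini's theorem, we may take $n=M+mr$.

We first show that for almost every input tuple, $\Psi(\nu)$ is injective for *all* $\nu$. The pairs $\omega=(\nu,v)\in(S^r)^m\times S^{M-1}$ form a manifold of dimension $n-1$. For each of them, $H(\omega,x)=v\cdot\psi(x,\nu)$ is a nonzero analytic function of $x$. At any zero of this function there is a multi-index $\beta$ with $\partial_x^\beta H=0$ and $\nabla_x\partial_x^\beta H\ne0$.

Therefore the set
$$\{(\omega,x_1,\dots,x_n):H(\omega,x_i)=0\text{ for all }i\}$$
is covered by countably many submanifolds of codimension $n$, one for each choice of $n$ multi-indices. Each has dimension $nD-1$, so its projection to the inputs is null. This proves the injectivity claim.

Fix such inputs. If $r=0$, then $\Psi$ is square and we are done. Otherwise, by (2), the spaces $\operatorname{Col}\Psi(\nu)$ form a rank-$M$ subbundle $\mathcal E$ of the trivial bundle with fiber $\mathbb R^n$ over $(\mathbb{RP}^r)^m$.

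A column in $P_j$ spans a copy of the tautological line bundle of the $j$-th factor. A column in none of the $P_j$ spans a trivial line bundle. Thus
$$w(\mathcal E^\perp)=\prod_{j=1}^m(1+a_j)^{-s}\quad\text{in}\quad\mathbb F_2[a_1,\dots,a_m]/(a_1^{r+1},\dots,a_m^{r+1}).$$
The bundle $\mathcal E^\perp$ has rank $mr$. By (3), its top class is
$$\binom{s+r-1}{r}^m a_1^r\cdots a_m^r\ne0.$$
So every section of $\mathcal E^\perp$ has a zero. The orthogonal projection of $y$ onto $\mathcal E^\perp$ is a section, and at its zero we have $y\in\operatorname{Col}\Psi(\nu)$. ∎

*Proof of Theorem 4.* A linear change of parameters reduces the sigmoid to tanh. First let $k=1$. Give unit $j$ input weights $j\nu_j$ with $\nu_j\in S^{m_x-1}$, bias $0$, and output weight $1$. The columns of $J$ are then evaluations of
$$1,\qquad\tanh(j\nu_j\cdot x),\qquad\operatorname{sech}^2(j\nu_j\cdot x)\,(x,1)\qquad(j\le m).$$
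These functions are linearly independent by Lemma 4, and exactly one of them is odd in each $\nu_j$. Lemma 5 applies with $s=1$, $r=m_x-1$ and $M=1+m(m_x+2)$. Here $M+mr=1+m(2m_x+1)$, as required.

For general $k$, assign $\lfloor m/k\rfloor$ units to each output coordinate, with the corresponding standard basis vector as their output weights. Then apply the scalar case to each column of $Y$. ∎

*Proof of Theorem 5.* Put $r=2^{\lceil\log_2p\rceil}-p$. Then $0\le r\le p-2$, so we may regard $S^r$ as a set of unit vectors in $\mathbb R^{p-1}$. Take $q_m=0$, and take $q_j=(2j\nu_j,0)$ with $\nu_j\in S^r$ for $j<m$.

Since $\tilde\sigma(2t)=(1+\tanh t)/2$, the column space of $\phi(q)$ is spanned by the evaluations of
$$(\bar z,1)\qquad\text{and}\qquad\tanh(j\nu_j\cdot\bar z)\,(\bar z,1)\quad(j<m).$$
These $mp$ functions are linearly independent by Lemma 4, and exactly $p$ of them are odd in each $\nu_j$. The coefficient $\binom{p+r-1}{r}$ is odd because $p+r$ is a power of two. Lemma 5, with $m-1$ spheres, proves the first assertion for
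$$n\le mp+(m-1)r=p+(m-1)2^{\lceil\log_2p\rceil}.$$

For the second assertion, the smooth map $(q,v)\mapsto\phi(q)v$ has a domain of dimension $2mp$. Its image is therefore null when $n>2mp$. ∎

## B Additional Discussion

**On Assumption 1.** Take a single softplus unit with $\varsigma=1$ and $k=1$, acting directly on the inputs $(s,e_j)\in\mathbb R^{1+r}$, where $s\in\{0,1\}$ and $j\le r$. Then $n=2r$ and $d=r+4$. Affine symmetries permute these inputs transitively, so for $r\ge5$ no sample is free.

The pre-activation has the form $\alpha s+\beta_j$. On these inputs, $e^{\alpha s}+e^{-\beta_j}$ is an affine function of the input, and
$$\sigma'(\alpha s+\beta_j)\big(e^{\alpha s}+e^{-\beta_j}\big)=e^{\alpha s}=1+(e^\alpha-1)s .$$
So the non-constant labeling $y=s$ is aligned whenever $\alpha$ and the output weight are nonzero. Theorem 2 therefore fails without Assumption 1. By Corollary 1, a second hidden layer removes all such exceptions.
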